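# The Minimax Sparsity Regret in Online Linear Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparsity regret bounds compare a forecaster with the best $s$-sparse linear predictor on an arbitrary sequence. The bounds of Gerchinovitz (2013) were known to be optimal up to logarithmic factors. We determine the minimax regret up to a factor $1+o(1)$. Under a constraint on the trace of the Gram matrix, our formula holds uniformly in $s\ge2$, the dimension and the horizon, provided only that a signal-to-noise ratio tends to infinity. It covers the whole passage from logarithmic to linear regret, and it combines two distortion-rate functions: a binary one for the support and a Gaussian one for the coefficients. We also treat bounded inputs. As a consequence, the constant $32$ in the original bound can be replaced by any number larger than $6$ and by no smaller one. In a second part we find the exact iterated-logarithm price of not knowing the trace.

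## 1. Introduction

In online linear regression, a forecaster predicts observations $y_t\in[-B,B]$ from inputs $x_t\in\mathbb R^d$ during $T$ rounds. Its regret $R_T(u)$ is the difference between its cumulative square loss and that of the linear predictor $u$. Gerchinovitz (2013) showed that this regret can be small for all sparse $u$, even if $d\gg T$ and the sequence is adversarial. If $\sum_t\|x_t\|_2^2\le G$, his Corollary 2 gives

$$
R_T(u)\le c\,B^2\|u\|_0\ln\Big(1+\frac{\sqrt G\,\|u\|_1}{4B\|u\|_0}\Big)+CB^2\qquad\text{for all }u\in\mathbb R^d, \tag{1}
$$

with $c=32$ and $C=16$. He also noted a lower bound of order $s\ln T$ against $s$-sparse vectors.

These two results leave the logarithm itself undetermined. They do not say how the regret depends on the dimension or on the size of $u$, nor what happens when (1) reaches the trivial level $B^2T$. In this paper we answer these questions with matching leading constants.

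### 1.1 The Value of the Sparse Prediction Game

Let $\mathcal V$ be the minimax regret over $\{\|u\|_0\le s,\ \|u\|_1\le U\}$. Theorem 1 states that

$$
\mathcal V\sim B^2T\,\Phi(P/T,\,Q/T)
$$

for an explicit function $\Phi$. Here $P$ measures the information in the support of $u$, and $Q$ the information in its coefficients. We describe three special cases.

*No restriction on $d$ and $T$.* When both are large enough and $U^2G/(s^3B^2)\to\infty$,

$$
\mathcal V\sim 6B^2s\ln\frac{U\sqrt G}{Bs^{3/2}} .
$$

Two thirds of this regret come from the support and one third from the coefficients.

*Bounded inputs.* Suppose that $\|x_t\|_\infty\le X$, that $UX\ge B$, and that $s\ge2$ is fixed. Then

$$
\mathcal V\sim B^2\big(2s\ln d+s\ln T+2(s-1)\ln(UX/B)\big)
$$

whenever the bracket is $o(T)$. The norm of $u$ is thus paid for $s-1$ times only.

*The edge of the sparse regime.* With bounded inputs, take $d=T^a$, $UX/B=T^b$ and $s\sim\kappa T/\ln T$, where $a>1$ and $b\ge1$. Then $\mathcal V/(B^2T)$ converges to $\Phi\big(\kappa(a-1),\kappa(b-\frac12)\big)$. This limit is smaller than $1$ if and only if $\kappa(a-1)<\ln2$. So the constant prediction $0$ can be beaten at first order exactly up to the threshold $s\log_2(d/s)=T$, whatever the value of $b$.

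### 1.2 Previous Works on Lower Bounds for Individual Sequences

Leading constants are known in two neighboring problems. The regret against $M$ experts is asymptotically $2B^2\ln M$ (Haussler et al., 1998). The regret of linear regression in fixed dimension is asymptotically $dB^2\ln T$ (Vovk, 2001; Azoury and Warmuth, 2001; Gaillard et al., 2019). Bartlett et al. (2015) solved a related game in which the inputs are known in advance.

In high dimension, Gerchinovitz and Yu (2014) studied $\ell^1$-balls, and Rakhlin and Sridharan (2014) studied sparse convex combinations. Both works concern rates rather than constants. The lower bounds of Foster et al. (2016) and Cao et al. (2026) address a different game, where most coordinates of $x_t$ are hidden.

The closest recent result is Theorem 7 of Chen et al. (2026): if $d\ge2$ and $u$ is unrestricted, the regret can be made arbitrarily close to $B^2T$. Our formula quantifies this phenomenon. For $s=d=2$ and $UX/B=e^{qT}$, it gives $\mathcal V\sim(1-e^{-2q})B^2T$.

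### 1.3 Origin of the Techniques

Our upper bound combines Vovk's aggregating algorithm, a known identity for ridge regression, and a version of the translated-prior argument of Dalalyan and Tsybakov (2008). The new ingredient is Lemma 4. It allows learning rates beyond the mixability threshold, and it charges the support and the coefficients at two different prices.

Our lower bound has three phases. The first selects a support as in a sparse regression code (Venkataramanan et al., 2014). The second is a form of Vovk's (2001) coin-tossing argument. The third magnifies the current estimation error, as do Schalkwijk and Kailath (1966) and Chen et al. (2026). We show that a single sparse vector collects the full benefit of all three phases.

### 1.4 Application to the Case When the Trace Is Unknown

When $G$ is unknown, Theorem 10 of Gerchinovitz (2013) contains an additional factor of order $\ln\ln G$, and its algorithm needs restarts. He asked whether either could be avoided. We show that an additive term of about $2B^2\ln\ln G$ suffices, without restarts, and that the constant $2$ cannot be lowered.

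### 1.5 Outline of the Paper

Section 2 defines the games. Section 3 states and proves the main theorem. Section 4 deals with an unknown trace. The appendices contain the remaining proofs and three auxiliary lemmas.

## 2. Setting and Notations

At each round $t=1,\dots,T$, the forecaster sees $x_t\in\mathbb R^d$, predicts $\hat y_t\in\mathbb R$, and then sees $y_t\in[-B,B]$. We write

$$
L_T(u)=\sum_{t=1}^T(y_t-u\cdot x_t)^2,\qquad R_T(u)=\sum_{t=1}^T(y_t-\hat y_t)^2-L_T(u),\qquad G_j=\sum_{t=1}^Tx_{t,j}^2 .
$$

The *minimax sparsity regret* is

$$
\mathcal V=\inf_{\text{forecasters}}\ \sup_{\text{sequences}}\ \sup_{\|u\|_0\le s,\ \|u\|_1\le U}R_T(u).
$$

We consider two constraints on the inputs. Each comes with a signal-to-noise ratio $\Lambda$ and an effective number $N$ of candidates per nonzero coordinate.

| Game | Constraint | $\Lambda$ | $N$ |
|---|---|---|---|
| trace | $\sum_jG_j\le G$ | $U^2G/(s^3B^2)$ | $\min\{d/s,\Lambda\}$ |
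| sup-norm | $\max_{t,j}\lvert x_{t,j}\rvert\le X$ | $U^2X^2T/(s^2B^2)$ | $d/s$ |

In both games we set

$$
P=s\ln N,\qquad Q=\frac{s-1}2\ln\Lambda+\frac12\ln\min\{\Lambda,T\}.
$$

### 2.1 Some Notations

We denote by $[z]_B$ the projection of $z$ onto $[-B,B]$, and by $\mathcal K$ the Kullback-Leibler divergence. We use the convention $0\ln(1+z/0)=0$. For $\theta\in[-1,1]$ and $p,q\ge0$, let

$$
I(\theta)=\tfrac{1+\theta}2\ln(1+\theta)+\tfrac{1-\theta}2\ln(1-\theta),\qquad \Gamma(p)=\max\{\theta^2:I(\theta)\le p\},
$$

$$
\Phi(p,q)=\sup_{0<\alpha<1}\Big\{\alpha\,\Gamma(p/\alpha)+(1-\alpha)\big(1-e^{-2q/(1-\alpha)}\big)\Big\}.
$$

Under the square loss, $1-\Gamma(p)$ is the distortion-rate function of a random sign, and $e^{-2q}$ is that of a standard Gaussian variable. Finally, for $\beta,\gamma\ge0$, let

$$
\Psi(\beta,\gamma)=\max\Big\{\max_\theta\big(\theta^2-\beta I(\theta)\big),\ \sup_{r\ge0}\big(1-e^{-2r}-\gamma r\big)\Big\}.
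$$

Note that $\Psi(2,2)=0$. Further properties of $\Phi$ and $\Psi$ are collected in Lemma 8.

## 3. The Minimax Sparsity Regret for Individual Sequences

### 3.1 Main Result

**Theorem 1.** *Consider a sequence of instances of either game such that $2\le s\le d$ and $\Lambda\to\infty$. All parameters may vary along the sequence. In the sup-norm game, assume also that one of the following holds:*

- *$UX\ge4sB$ along the sequence;*
- *$P=o(T)$ and $\ln N=o(\Lambda)$.*

*Then*

$$
\mathcal V=(1+o(1))\,B^2T\,\Phi(P/T,\,Q/T).
$$

*In particular, $\mathcal V\sim2B^2(P+Q)$ if $P+Q=o(T)$. The lower bound also holds for the expected regret of randomized forecasters.*

The parameter $\alpha$ in the definition of $\Phi$ is a fraction of the rounds. The theorem therefore says that an optimal adversary can exploit the support and the coefficients on separate rounds. Exploiting them simultaneously brings nothing more.

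**Corollary 2.** *For every $c>6$ there are a constant $C$ and a forecaster, tuned with $B$ and $G$, that satisfy (1) for all $d$ and $T$. For $c<6$, no constant $C$ and no forecaster do so.*

Corollary 2 is proved in Appendix A. In the rest of this section we rescale so that $B=1$. It suffices to prove Theorem 1 along subsequences on which $P/T$ and $Q/T$ converge in $[0,\infty]$. Since $Q\ge\frac s4\ln\Lambda$, we always have $s=o(Q)$.

### 3.2 Upper Bound

We aggregate experts that may buy a discount on their loss. Before $y_t$ is revealed, expert $\omega$ announces a prediction $f_t(\omega)\in\mathbb R$ and a number $r_t(\omega)\ge0$.

> **Parameters:** prices $\beta,\gamma>0$ and a prior $\pi$ on the experts.
>
> **Initialization:** $\pi_1=\pi$.
>
> **At each round** $t$:
>
> 1. Set $\ell_t(\omega,y)=e^{-2r_t(\omega)}(y-f_t(\omega))^2+\gamma r_t(\omega)$ and $m_t(y)=-\beta\ln\int e^{-\ell_t(\omega,y)/\beta}\,\pi_t(\mathrm d\omega)$.
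> 2. Predict $\hat y_t=\big[(m_t(-1)-m_t(1))/4\big]_1$.
> 3. Observe $y_t$ and set $\pi_{t+1}(\mathrm d\omega)\propto e^{-\ell_t(\omega,y_t)/\beta}\,\pi_t(\mathrm d\omega)$.

*Figure 1: Aggregation with two prices. For $\beta=2$ and $r_t\equiv0$, this is Vovk's aggregating algorithm.*

Let $\mathcal G=\{\pm U(1+T^{-1/2})^{-k}:0\le k\le K\}$, where $K$ is the smallest integer such that $(1+T^{-1/2})^K\ge s\sqrt{\Lambda T}$. We set $H=\ln(s^2|\mathcal G|)$.

**Proposition 3.** *In both games, if $2\le s\le d$ and $\Lambda\ge1$, then $\mathcal V\le T\,\Phi(P'/T,Q'/T)+4s$ for each of the two pairs*

$$
(P',Q')=\Big(P+4s,\ \frac s2\ln\Lambda+6s\Big),\qquad (P',Q')=\Big(P+4s+H,\ \frac{s-1}2\ln\Lambda+6s\Big).
$$

The proof rests on the following PAC-Bayesian inequality.

**Lemma 4.** *Whatever the distribution $\pi_t$, the prediction of Figure 1 satisfies*

$$
(y-\hat y_t)^2\le m_t(y)+\Psi(\beta,\gamma)\qquad\text{for all }y\in[-1,1]. \tag{2}
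$$

*Consequently, for every distribution $\rho$ on the experts,*

$$
\sum_{t=1}^T(y_t-\hat y_t)^2\le\int\sum_{t=1}^T\ell_t(\omega,y_t)\,\rho(\mathrm d\omega)+\beta\,\mathcal K(\rho,\pi)+T\,\Psi(\beta,\gamma). \tag{3}
$$

**Proof (of Lemma 4).** The duality formula for the Kullback-Leibler divergence gives

$$
m_t(y)=\min_\rho\Big\{\int\ell_t(\omega,y)\,\rho(\mathrm d\omega)+\beta\,\mathcal K(\rho,\pi_t)\Big\},
$$

and the minimum is attained at a Gibbs distribution $\rho_y$. Each function $y\mapsto\ell_t(\omega,y)-y^2$ is concave, hence so is $m_t(y)-y^2$. Thus $D(y)=(y-\hat y_t)^2-m_t(y)$ is convex, and we only need to bound $D(1)$ and $D(-1)$.

*First step: a random observation.* Let $Y$ be a random sign with mean $\hat y_t$. If $|\hat y_t|<1$, then $D(1)=D(-1)$. If $|\hat y_t|=1$, then $D(\hat y_t)\ge D(-\hat y_t)$. In both cases,

$$
\max\{D(1),D(-1)\}=\mathbb E D(Y)=1-\hat y_t^2-\mathbb E\,m_t(Y).
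$$

Draw $\omega$ from $\rho_Y$, and set $\theta=\mathbb E[Y\mid\omega]$ and $r=r_t(\omega)$. The quantity $\mathbb E\,\mathcal K(\rho_Y,\pi_t)$ is at least the mutual information between $Y$ and $\omega$, which equals $\mathbb EI(\theta)-I(\hat y_t)$. Moreover, $\mathbb E[(Y-f_t(\omega))^2\mid\omega]\ge1-\theta^2$. Therefore

$$
\mathbb ED(Y)\le\mathbb EF(\theta,r)-h(\hat y_t), \tag{4}
$$

where $F(\theta,r)=1-(1-\theta^2)e^{-2r}-\beta I(\theta)-\gamma r$ and $h(\theta)=\theta^2-\beta I(\theta)$.

*Second step: bounding (4).* If $h(\hat y_t)\ge0$, we conclude with the inequality $F\le\Psi(\beta,\gamma)$ of Lemma 8(c).

Suppose now that $h(\hat y_t)<0$. By Lemma 8(a), $h(\theta)=\tilde h(\theta^2)$ for a concave function $\tilde h$ with $\tilde h(0)=0$. Since $\tilde h(\hat y_t^2)<0$, this function decreases on $[\hat y_t^2,1]$. As $\mathbb E\theta^2\ge(\mathbb E\theta)^2=\hat y_t^2$, we get

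$$
\mathbb Eh(\theta)\le\tilde h(\mathbb E\theta^2)\le h(\hat y_t).
$$

On the other hand,

$$
F(\theta,r)=h(\theta)+(1-\theta^2)(1-e^{-2r})-\gamma r\le h(\theta)+\Psi(\beta,\gamma).
$$

Substituting both inequalities into (4) proves (2).

Finally, $\sum_tm_t(y_t)$ telescopes to $-\beta\ln\int e^{-\sum_t\ell_t(\omega,y_t)/\beta}\,\pi(\mathrm d\omega)$. The duality formula then yields (3). ∎

**Proof (of Proposition 3).** In both games,

$$
\sum_{j\in J}G_j\le s^3\Lambda/U^2\qquad\text{whenever }|J|\le s. \tag{5}
$$

*First step: the experts.* An expert is a pair $\omega=(\bar u,\sigma)\in\mathbb R^d\times\mathbb R_+^d$. Write $\sigma w$ for the coordinatewise product. The expert runs the ridge regression of Lemma 9 with $A_0=\mathrm{Id}$, inputs $\sigma x_t$ and targets $y_t-\bar u\cdot x_t$. It announces

$$
f_t=\bar u\cdot x_t+w_{t-1}\cdot\sigma x_t,\qquad r_t=\tfrac12\ln(\det A_t/\det A_{t-1}).
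$$

Lemma 9 and Hadamard's inequality give, for every $w\in\mathbb R^d$,

$$
\sum_t\ell_t(\omega,y_t)\le L_T(\bar u+\sigma w)+\|w\|_2^2+\frac\gamma2\sum_{j=1}^d\ln(1+\sigma_j^2G_j). \tag{6}
$$

Set $a=2U/s$. Under the prior, the pairs $(\bar u_j,\sigma_j)$ are independent and take the following values:

- $(0,ka)$ with probability $2^{-k}/(4N)$, for $k=1,\dots,s$;
- $(v,0)$ with probability $e^{-H}/(4N)$, for $v\in\mathcal G$;
- $(0,0)$ with the remaining probability, which is at least $1-1/(2N)$.

*Second step: the first pair.* Let $u$ have support $J$, with $|J|\le s$ and $\|u\|_1\le2U$. The factor $2$ is needed in the third step. For $j\in J$ set $k_j=\lceil|u_j|/a\rceil\le s$, so that $\sum_{j\in J}k_j\le2s$.

We define $\rho$ by fixing $(\bar u_j,\sigma_j)=(0,k_ja)$ on $J$. If $N=d/s$, we fix the other coordinates at $(0,0)$, which contributes at most $-d\ln(1-1/(2N))\le s$ to the divergence. Otherwise we are in the trace game with $N=\Lambda$, and we let the other coordinates keep their prior distribution. In both cases,

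$$
\mathcal K(\rho,\pi)\le s\ln(4N)+2s\ln2+s\le P+4s.
$$

Off $J$, the variables $\bar u_j$ are independent and centered under $\rho$. Using $\sum_kk^22^{-k}\le6$, we also have

$$
\sum_{j\notin J}G_j\,\mathbb E_\rho\bar u_j^2\le s/4,\qquad\sum_{j\notin J}G_j\,\mathbb E_\rho\sigma_j^2\le6s .
$$

In (6), take $w_j=u_j/\sigma_j$ on $J$ and $w_j=0$ elsewhere. The first two terms then have expectation at most $L_T(u)+s/4+s$. For the last term, the inequality $2\ln k\le k$, Jensen's inequality and (5) give

$$
\mathbb E_\rho\sum_j\ln(1+\sigma_j^2G_j)\le6s+\sum_{j\in J}\big(k_j+\ln(1+a^2G_j)\big)\le8s+s\ln(1+4\Lambda)\le2Q'. \tag{7}
$$

Inequality (3) now yields

$$
R_T(u)\le\beta P'+\gamma Q'+T\,\Psi(\beta,\gamma)+2s. \tag{8}
$$

*Third step: the second pair.* Let $\|u\|_0\le s$ and $\|u\|_1\le U$. If $L_T(u)>L_T(0)$, we replace $u$ by $0$. We do the same if $\|u\|_\infty\le U/(s\sqrt{\Lambda T})$. In that case (5) gives $\sum_t(u\cdot x_t)^2\le s^2/T$, so the loss increases by at most $2s$. The vector $0$ satisfies (8) for the second pair, by the second step with $J=\emptyset$.

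In the remaining case, $L_T(u)\le T$, so $\sum_t(u\cdot x_t)^2\le4T$. Let $j_0$ index a coordinate of largest modulus. There are both a nonnegative and a nonpositive $\varepsilon$ such that $|\varepsilon|\le T^{-1/2}$ and $(1+\varepsilon)u_{j_0}\in\mathcal G$. We choose one for which the term of $L_T((1+\varepsilon)u)$ that is linear in $\varepsilon$ is nonpositive. Then $u'=(1+\varepsilon)u$ satisfies $\|u'\|_1\le2U$ and $L_T(u')\le L_T(u)+4$.

We repeat the second step for $u'$, except that $(\bar u_{j_0},\sigma_{j_0})=(u'_{j_0},0)$ and $w_{j_0}=0$. The bound on the divergence increases by $H$. The coordinate $j_0$ disappears from (7), where $s\ln(1+4\Lambda)$ becomes $(s-1)\ln(1+8\Lambda)$. So (8) holds for $u'$ with the second pair, and hence for $u$ with $4s$ in place of $2s$.

For either pair, we conclude by optimizing over $\beta$ and $\gamma$ with Lemma 8(b). ∎

**Proof (of the upper bound in Theorem 1).** We use the first pair if $\Lambda\le T$ and the second one otherwise. In the latter case $H\le\frac12\ln T+o(Q)$. Hence $P'+Q'\le P+Q+o(Q)$ in both cases. We conclude with Lemma 8(a).

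- If $(P+Q)/T\to0$, then $\mathcal V\le2(P+Q)+o(Q)$, and $T\Phi(P/T,Q/T)\sim2(P+Q)$.
- If $(P+Q)/T$ has a finite positive limit, then $s=o(T)$ and $T\to\infty$. So $P'-P$ and $Q'-Q$ are $o(T)$, and we use that $\Phi$ is Lipschitz and positive away from the origin.
- If $(P+Q)/T\to\infty$, then $\Phi(P/T,Q/T)\to1$, and the constant prediction $0$ gives $\mathcal V\le T$. ∎

**Remark 5.** If $T\to\infty$, one forecaster attains this bound for all $(s,U)$ simultaneously. Apply Figure 1 with $\beta=\gamma=2$ and $r_t\equiv0$ to the forecasters tuned for $(s,\Lambda=2^k)$, with weights proportional to $(sk)^{-2}$. Also include the constant prediction $0$ with weight $1/2$. The additional regret is $O(\ln s+\ln\ln\Lambda)=o(Q)$, and the total regret never exceeds $T+O(1)$.

### 3.3 Lower Bound

We build a random sequence and a random comparison vector $\hat u$. Let $\mu_t$ be the conditional mean of $y_t$ given $x_1,y_1,\dots,x_t$. No forecaster, randomized or not, has a smaller expected loss than $\mu_t$. If the sequence and $\hat u$ satisfy the constraints almost surely, it follows that

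$$
\mathcal V\ge\mathbb E\sum_t\big[(y_t-\mu_t)^2-(y_t-\hat u\cdot x_t)^2\big]. \tag{9}
$$

We call the contribution of a set of rounds to the right-hand side its *advantage*. All inputs that we do not specify are zero, and unused rounds have $y_t=0$. We fix $\delta\in(0,1/4)$, on which the $O(\cdot)$ terms below may depend.

A *block* is defined by deterministic numbers $g_1,\dots,g_n\ge0$. Set $A_0=4/\delta^3$, $A_t=A_{t-1}+g_t^2$ and $b_0=0$. At step $t$ we draw a sign $y_t$ with a predictable mean $\mu_t\in[-\delta,\delta]$, and we set

$$
b_t=b_{t-1}+g_t(y_t-\mu_t)/A_t .
$$

The block stops at the first step $\tau$ such that $|b_\tau|>\delta/2$, or at $\tau=n$ if there is none. Its *output* is $b=b_\tau$.

**Lemma 6.** *The output satisfies $\mathbb Eb=0$ and $|b|\le\delta$. The predictions $\mu_t+g_t(b-b_{t-1})$, $t\le\tau$, have an advantage of at least*

$$
(1-2\delta)\sum_{t=1}^ng_t^2/A_t .
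$$

*If $g_t^2\le\delta A_{t-1}$ for all $t$, this is at least $(1-3\delta)\ln(A_n/A_0)$.*

**Proof (of Lemma 6).** The stopped process $(b_t)$ is a martingale. Its increments are at most $2g_t/A_t\le A_0^{-1/2}\le\delta/2$ in modulus, which proves the first claim. Moreover, $\mathbb Eb^2\le\sum_tg_t^2/A_t^2\le1/A_0$. Chebyshev's inequality then gives $\mathbb P(\tau<n)\le\delta$.

By induction, $b_t$ is the ridge estimate for the inputs $g_t$ and the targets $y_t-\mu_t+g_tb_{t-1}$. Lemma 9 thus gives

$$
\sum_{t\le\tau}\big(y_t-\mu_t-g_t(b-b_{t-1})\big)^2\le\sum_{t\le\tau}(y_t-\mu_t)^2\big(1-g_t^2/A_t\big).
$$

The advantage is therefore at least $(1-\delta^2)\sum_t\mathbb P(\tau\ge t)\,g_t^2/A_t$, which proves the second claim. For the last one, note that $g_t^2/A_t\ge(1+\delta)^{-1}\ln(A_t/A_{t-1})$ when $g_t^2\le\delta A_{t-1}$. ∎

**Proof (of the lower bound in Theorem 1).** Set $a_1=U/4$, $a_2=\dots=a_s=U/(4s)$ and $c_0=1/500$. Let $(O_{il})_{2\le i,l\le s}$ be an orthogonal matrix with entries at most $\sqrt{2/(s-1)}$ in modulus, such as the discrete cosine matrix.

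Phase 1 below selects distinct indices $j_1,\dots,j_s$. Phases 2 and 3 run $s$ blocks, with outputs $b^{(1)},\dots,b^{(s)}$. The comparison vector vanishes outside the selected indices, and

$$
\hat u_{j_l}=a_l(1+\zeta_l),\qquad\text{where}\quad\zeta_1=b^{(1)}\quad\text{and}\quad\zeta_l=\sum_{i\ge2}O_{il}\,b^{(i)}\ \text{ for }l\ge2 .
$$

If a phase is skipped, its indices are fixed arbitrarily or its outputs are set to $0$.

The outputs will be independent of one another and of Phase 1. By Lemma 6, $\zeta$ is then centered, with covariance matrix at most $\delta^2\mathrm{Id}$. We also have $|\zeta_1|\le\delta$ and $\sum_{l\ge2}\zeta_l^2\le\delta^2(s-1)$. Hence $\|\hat u\|_1\le U$ and $\hat u_{j_1}\ge U/8$.

*Phase 1: the support.* Let $M=\lfloor N\rfloor$ in the sup-norm game, and $M=\lfloor\min\{N,\Lambda/\ln^2\Lambda\}\rfloor$ in the trace game. In both games $s\ln M=P-o(Q)$.

Form $s$ disjoint groups of $M$ variables. Group $i$ is active on a set $S_i$ of $n$ rounds. These sets are either all equal or pairwise disjoint, so the number $k$ of groups active in a round is $s$ or $1$. Let $\theta=\theta(n,M)$ be as in Lemma 10.

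The observations are independent uniform signs. For $j$ in group $i$ and $t\in S_i$, we set $x_{t,j}=\theta\xi_{t,j}/a_i$, where the $\xi_{t,j}$ are further independent uniform signs. We let $j_i$ be the smallest index in group $i$ that maximizes $\sum_{t\in S_i}y_t\xi_{t,j}$.

The products $y_t\xi_{t,j}$ are independent uniform signs. So the variables $W_{t,i}=y_t\xi_{t,j_i}$ are independent across $i$, and each has mean $\theta$ by exchangeability in $t$. Summing over the active groups, the expected loss of $\hat u$ in one round is

$$
\mathbb E\Big(1-\theta\sum_i(1+\zeta_i)W_{t,i}\Big)^2\le1-k\theta^2+k(k-1)\theta^4+\delta^2k\theta^2 .
$$

The phase has $sn/k$ rounds, so its advantage is at least

$$
sn\theta^2\big(1-\delta^2-(k-1)\theta^2\big). \tag{10}
$$

Recall that $n\theta^2\le2\ln M$. In the trace game, this phase therefore uses a trace of at most $32s^3M\ln M/U^2=o(G)$. In the sup-norm game, it is admissible if

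$$
4s\theta\le UX. \tag{11}
$$

*Phase 2: the first coefficient.* We run one block with $g_t=g$, where $g^2=\min\{\delta^2/4,\,c_0\Lambda/T\}$. We take $\mu_t=g(1+b_{t-1})$ and $x_{t,j_1}=g/a_1$. Then

$$
\hat u\cdot x_t=g(1+b^{(1)})=\mu_t+g(b^{(1)}-b_{t-1}),
$$

so Lemma 6 applies. We have $x_{t,j_1}^2\le16c_0\Lambda/(TU^2)$. The phase thus uses a trace of at most $G/3$ in the trace game, and it is admissible in the sup-norm game.

*Phase 3: the other coefficients.* The coefficient $\hat u_{j_1}$ is now known, so the variable $j_1$ can produce any desired offset. For each $i=2,\dots,s$ we run a block with $\mu_t=0$ and inputs

$$
x_{t,j_l}=\frac{g_tO_{il}}{a_l}\quad(l\ge2),\qquad x_{t,j_1}=-\frac{g_t}{\hat u_{j_1}}\Big(b_{t-1}+\sum_{l\ge2}O_{il}\Big).
$$

These inputs depend only on the past. Since $O$ is orthogonal, $\hat u\cdot x_t=g_t(b^{(i)}-b_{t-1})$, and Lemma 6 applies again.

We have $\|x_t\|_2^2\le144s^2g_t^2/U^2$ and $\|x_t\|_\infty\le16\sqrt s\,g_t/U$. Suppose that every block satisfies

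$$
\sum_tg_t^2\le c_0\Lambda\qquad\text{and}\qquad\max_tg_t^2\le c_0\Lambda s/T. \tag{12}
$$

Then the phase uses a trace of at most $G/3$ in the trace game, and it is admissible in the sup-norm game.

It remains to share out the rounds. Let $p$ and $q$ be the limits of $P/T$ and $Q/T$.

*First case: $p=q=0$.* Here $T/(s\ln\Lambda)\to\infty$. Each phase receives $n=\lfloor T/3\rfloor$ rounds.

Along a further subsequence, either $M$ is bounded or $M\to\infty$. If $M$ is bounded, then $P=o(Q)$ and we skip Phase 1. Otherwise we take all the $S_i$ equal. Lemma 10 gives $n\theta^2\sim2\ln M$, and so $s\theta^2\to0$. By (10), the advantage is at least $(1-\delta^2-o(1))\,2s\ln M$. In the sup-norm game, (11) is clear if $UX\ge4s$. Under the other assumption it follows from $(s\theta/UX)^2=T\theta^2/\Lambda\to0$.

By Lemma 6, Phase 2 has an advantage of at least $(1-3\delta)\ln\min\{\Lambda,T\}-O(1)$.

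In Phase 3 we use blocks of length $n'=\lfloor n/(s-1)\rfloor$, which eventually lies in $[T/(4s),T/s]$. We take

$$
g_t^2=\min\{\delta A_{t-1},\ c_0\Lambda s/T\},
$$

so that (12) holds. Once the second term attains this minimum, it does so at all later steps. If this happens in the first half of the block, then $A_{n'}\ge c_0\Lambda/8$. If not, then $A_{n'}\ge(1+\delta)^{\lfloor n'/2\rfloor}$, which is eventually larger still. So each block has an advantage of at least $(1-3\delta)\ln\Lambda-O(1)$.

Adding the three phases gives $\mathcal V\ge(1-3\delta-o(1))\,2(P+Q)$.

*Second case: $p+q>0$ and $q<\infty$.* Here $T/s\to\infty$, and therefore

$$
\frac{s\ln M}T\to p,\qquad\frac{(s-1)\ln\Lambda}{2T}\to q .
$$

Fix $\alpha\in(0,1)$. We skip Phase 2. We also skip Phase 1 if $p=0$, and Phase 3 if $q=0$.

In Phase 1 we take disjoint sets $S_i$ of size $n=\lfloor\alpha T/s\rfloor$. In the sup-norm game, $p>0$ implies that $UX\ge4s$, so (11) holds. By (10) and Lemma 10, the advantage is at least $(1-\delta^2)\,\alpha\,\Gamma(p/\alpha)\,T-o(T)$, where $\Gamma(\infty)=1$.

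In Phase 3 we divide $\lfloor(1-\alpha)T\rfloor$ rounds as evenly as possible among the $s-1$ blocks. We fix $0<r<q/(1-\alpha)$ and choose $g_t$ so that $A_t=A_0e^{2rt}$. For some $\varepsilon>0$, every block eventually ends with $A_t\le\Lambda^{1-\varepsilon}$. Since $q>0$ also gives $T/s=O(\ln\Lambda)$, condition (12) holds. By Lemma 6, the advantage is at least $(1-2\delta)(1-e^{-2r})\lfloor(1-\alpha)T\rfloor$.

Letting $r$ tend to $q/(1-\alpha)$ and optimizing over $\alpha$, we get $\liminf\mathcal V/T\ge(1-2\delta)\,\Phi(p,q)$, where $\Phi(\infty,q)=1$.

*Third case: $q=\infty$.* Here $(s-1)\ln\Lambda/T\to\infty$. We give all $T$ rounds to Phase 3 and proceed as in the second case, allowing empty blocks. Condition (12) now holds for every fixed $r$. Hence $\liminf\mathcal V/T\ge1-2\delta$.

In all three cases, letting $\delta\to0$ concludes the proof. ∎

## 4. Adaptivity to the Unknown Trace of the Gram Matrix

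In this section $B=\max_t|y_t|$ and $G=\sum_t\|x_t\|_2^2$ denote the actual values on the sequence. The next theorem identifies what must be added to a bound of the form (1) when $G$ is unknown.

**Theorem 7.**

*(a) For every $\varepsilon\in(0,1)$ there are a constant $C_\varepsilon$ and a forecaster that knows none of $B$, $G$, $T$, never restarts, and satisfies, for all sequences and all $u\in\mathbb R^d$,*

$$
R_T(u)\le(6+2\varepsilon)B^2\|u\|_0\ln\Big(1+\frac{\sqrt{1+G}\,\|u\|_1}{\|u\|_0}\Big)+(2+2\varepsilon)B^2\ln\ln(e+G)+C_\varepsilon(1+B^2).
$$

*(b) Let $d=1$ and $c,C\ge0$. Suppose that a forecaster satisfies*

$$
R_T(u)\le C\ln\big(1+|u|\sqrt{1+G}\big)+c\ln\ln(e+G)+C
$$

*for all $T$, all sequences with $|y_t|\le1$, and all $u\in\mathbb R$. Then $c\ge2$.*

Part (a) mixes priors over their scale and uses the data-driven clipping of Gerchinovitz (2013). A related aggregation scheme appears in Mayo et al. (2022). The proof is in Appendix A. Part (b) adapts the classical argument for the lower half of the law of the iterated logarithm.

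**Proof (of Theorem 7(b)).** Fix $\theta,\varepsilon\in(0,1)$ and let $n\to\infty$. We play at most $K=\lceil e^{(1+\varepsilon)nI(\theta)}\rceil$ epochs of $n$ rounds. In epoch $k$ the input is $(n+1)^k$, and the observations are independent uniform signs.

We stop after the first epoch whose observations have an average of at least $\theta$, and we fill the remaining rounds with zeros. By Cramér's theorem, such an epoch exists with probability tending to $1$. If it is epoch $k$, set $\hat u=\theta(n+1)^{-k}$. If there is none, set $\hat u=0$.

On the successful epoch, $\hat u$ beats the prediction $0$ by at least $n\theta^2$. On the earlier epochs it loses at most $3\sum_t|\hat ux_t|\le3$. By the argument for (9),

$$
\mathbb ER_T(\hat u)\ge(1-o(1))\,n\theta^2 .
$$

On the other hand, $\hat u^2(1+G)\le1+2n$ and $\ln\ln(e+G)\le\ln K+O(\ln n)$. Dividing the assumed bound by $n$ therefore gives $\theta^2\le c(1+\varepsilon)I(\theta)$. Since $I(\theta)\sim\theta^2/2$ at $0$, letting $\theta$ and $\varepsilon$ tend to $0$ yields $c\ge2$. ∎

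We end with the limits of our results. Theorem 1 does not cover $s=1$ or bounded $\Lambda$. In the sup-norm game, it also leaves open the case where $P$ is of order $T$ and $UX\ll sB$. A typical variable is then too weak to carry a binary code on its own, so a different formula may apply. Finally, we make no claim of computational efficiency.

## Appendix A. Proofs

Both proofs below use the prior $\pi^\tau$ on $\mathbb R^d$ with density proportional to $\prod_j(1+|v_j|/\tau)^{-3-\varepsilon}$. This is the prior of Dalalyan and Tsybakov (2008) with exponent $3+\varepsilon$ instead of $4$. Its coordinates are independent and centered, with variance $V_\varepsilon\tau^2$ for a finite constant $V_\varepsilon$.

Let $\rho$ be the translate of $\pi^\tau$ by $u$. Then

$$
\int L_T\,\mathrm d\rho\le L_T(u)+V_\varepsilon\tau^2G,\qquad\mathcal K(\rho,\pi^\tau)\le(3+\varepsilon)\|u\|_0\ln\Big(1+\frac{\|u\|_1}{\tau\|u\|_0}\Big). \tag{13}
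$$

The first inequality follows by expanding the squares. The second follows from $1+|v_j|/\tau\le(1+|u_j|/\tau)(1+|v_j-u_j|/\tau)$ and Jensen's inequality.

**Proof (of Corollary 2).** Rescale so that $B=1$. Apply (3) with $\beta=\gamma=2$ to the experts $f_t(v)=v\cdot x_t$, $r_t\equiv0$. Use the prior $\pi^\tau$ with $\tau=4/\sqrt G$. By (13), inequality (1) holds with $c=6+2\varepsilon$ and $C=16V_\varepsilon$.

Conversely, consider the trace game with $s=2$, $d\ge2\Lambda$, $T\ge\Lambda$ and $\Lambda\to\infty$. Then $P=2\ln\Lambda$ and $Q=\ln\Lambda$, so Theorem 1 gives $\mathcal V\sim6\ln\Lambda$. Inequality (1) implies $\mathcal V\le(c+o(1))\ln\Lambda$. Hence $c\ge6$. ∎

**Proof (of Theorem 7(a)).** Let $\pi=\sum_{l\ge0}\lambda_l\,\pi^{2^{-l}}$, with $\lambda_l$ proportional to $(l+1)^{-1-\varepsilon}$. Set $B_1=0$, $B_t=\max_{k<t}|y_k|$ and $\beta_t=2B_t^2$. Define

$$
\ell_t(v,y)=\big(y-[v\cdot x_t]_{B_t}\big)^2,\qquad F_t(\beta)=\inf_\rho\Big\{\int\sum_{k\le t}\ell_k(v,y_k)\,\rho(\mathrm dv)+\beta\,\mathcal K(\rho,\pi)\Big\}.
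$$

If $B_t=0$, we predict $0$ and set $m_t(y)=y^2$. Otherwise we define $m_t$ as in Figure 1, with $\beta=\beta_t$ and with $\pi_t(\mathrm dv)\propto e^{-\sum_{k<t}\ell_k(v,y_k)/\beta_t}\,\pi(\mathrm dv)$. We then predict $\hat y_t=\big[(m_t(-B_t)-m_t(B_t))/(4B_t)\big]_{B_t}$.

By a rescaled form of (2), the function $(y-\hat y_t)^2-m_t(y)$ is nonpositive on $[-B_t,B_t]$. Its derivative is twice the difference between an average of clipped predictions and $\hat y_t$, so it is $4B_t$-Lipschitz. Therefore

$$
(y_t-\hat y_t)^2\le m_t(y_t)+4B_t(B_{t+1}-B_t)\le m_t(y_t)+2(B_{t+1}^2-B_t^2).
$$

By the duality formula, and because $F_t$ is nondecreasing,

$$
m_t(y_t)=F_t(\beta_t)-F_{t-1}(\beta_t)\le F_t(\beta_{t+1})-F_{t-1}(\beta_t).
$$

Clipping increases the loss only if $y_t$ and $v\cdot x_t$ lie beyond the same end of $[-B_t,B_t]$. The clipped loss is then $(B_{t+1}-B_t)^2$, and these terms sum to at most $B^2$. Summing over $t$, we obtain, for every $\rho$,

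$$
\sum_t(y_t-\hat y_t)^2\le\int L_T\,\mathrm d\rho+2B^2\,\mathcal K(\rho,\pi)+3B^2 .
$$

Take $l=\lfloor\log_2\sqrt{1+G}\rfloor$ and $\tau=2^{-l}$. Then $1/\tau\le\sqrt{1+G}$, $\tau^2G\le4$ and $l+1\le2\ln(e+G)$. We conclude with (13) and the inequality $\mathcal K(\rho,\pi)\le\mathcal K(\rho,\pi^\tau)+\ln(1/\lambda_l)$. ∎

## Appendix B. Tools

### B.1 Properties of the Limit Function

**Lemma 8.**

*(a) The function $I$ is convex in $\theta^2$. The function $\Phi$ is concave, and it is nondecreasing and $2$-Lipschitz in each variable. Moreover,*

$$
1-e^{-2(p+q)}\le\Phi(p,q)\le\min\{1,2(p+q)\},
$$

*and $\Phi(p,q)<1$ if and only if $p<\ln2$.*

*(b) For $p,q>0$, we have $\Phi(p,q)=\inf_{\beta,\gamma>0}\{\beta p+\gamma q+\Psi(\beta,\gamma)\}$.*

*(c) For $\theta\in[-1,1]$ and $r\ge0$, we have $1-(1-\theta^2)e^{-2r}-\beta I(\theta)-\gamma r\le\Psi(\beta,\gamma)$.*

**Proof.** Define $J(z)=I(\theta)$, where $\theta=\sqrt{1-e^{-2z}}$. We have

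$$
I(\theta)=\sum_{j\ge1}\frac{\theta^{2j}}{2j(2j-1)},\qquad J'(z)=\frac{(1-\theta^2)\operatorname{artanh}\theta}{\theta}=1-\sum_{j\ge1}\frac{2\theta^{2j}}{4j^2-1}.
$$

So $I$ is convex in $\theta^2$, and $\Gamma$ is concave with $\Gamma(p)\le2p$. Likewise, $J$ is concave with $J(z)\le z$, which gives $\Gamma(p)\ge1-e^{-2p}$.

(a) The expression inside the supremum defining $\Phi$ is a sum of perspectives of concave functions. It is thus jointly concave in $(\alpha,p,q)$. It is also nondecreasing and $2$-Lipschitz in $p$ and in $q$, and at most $\min\{1,2(p+q)\}$. These properties pass to $\Phi$. The lower bound follows by letting $\alpha\to p/(p+q)$.

The same expression extends continuously to $\alpha\in[0,1]$. It is smaller than $1$ for $\alpha<1$, and it equals $\Gamma(p)$ at $\alpha=1$. Since $I(1)=\ln2$, the last claim follows.

(b) Substituting $p=\alpha p'$ and $q=(1-\alpha)r$ shows that

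$$
\sup_{p,q\ge0}\{\Phi(p,q)-\beta p-\gamma q\}=\Psi(\beta,\gamma).
$$

Hence $\Phi(p,q)\le\beta p+\gamma q+\Psi(\beta,\gamma)$, with equality when $(\beta,\gamma)$ is a supergradient of $\Phi$ at $(p,q)$. A supergradient exists and has nonnegative coordinates. As $\Psi$ is nonincreasing, we can approach it from above by positive prices.

(c) The case $|\theta|=1$ is immediate. Otherwise write $1-\theta^2=e^{-2z}$ and $w=z+r$. The left-hand side equals $1-e^{-2w}-\beta J(z)-\gamma(w-z)$. For fixed $w$ this is convex in $z\in[0,w]$, so it is largest at $z=w$ or at $z=0$. These two values are bounded by the first and second terms in the definition of $\Psi$, respectively. ∎

### B.2 An Identity for Ridge Regression

The following identity is known (see Azoury and Warmuth, 2001; Zhdanov and Kalnishkan, 2013).

**Lemma 9.** *Let $A_0$ be positive definite. Given inputs $v_t$ and targets $z_t$, let $A_t=A_{t-1}+v_tv_t^\top$, and let $w_t$ minimize $C_t(w)=w^\top A_0w+\sum_{k\le t}(z_k-w\cdot v_k)^2$. Then*

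$$
C_n(w_n)=\sum_{t=1}^n\frac{\det A_{t-1}}{\det A_t}\,(z_t-w_{t-1}\cdot v_t)^2 .
$$

**Proof.** We have $C_{t-1}(w)=C_{t-1}(w_{t-1})+(w-w_{t-1})^\top A_{t-1}(w-w_{t-1})$. Adding the $t$-th square therefore raises the minimum by $(z_t-w_{t-1}\cdot v_t)^2/(1+v_t^\top A_{t-1}^{-1}v_t)$. The denominator equals $\det A_t/\det A_{t-1}$. ∎

### B.3 A Maximal Inequality and Its Converse

**Lemma 10.** *Let $\theta(n,M)$ be the expected maximum of $M$ independent averages of $n$ independent uniform signs. Then $n\,\theta(n,M)^2\le2\ln M$. Moreover, if $n,M\to\infty$, then $\theta(n,M)^2\ge(1-o(1))\,\Gamma(\ln M/n)$.*

**Proof.** The first claim is the usual subgaussian maximal inequality. For the second, we may assume that $\ln M/n$ converges in $[0,\infty]$. Fix $\varepsilon\in(0,1)$ and set $\theta'=(1-\varepsilon)\sqrt{\Gamma(\ln M/n)}$. Then $n\theta'^2\to\infty$, and $nI(\theta')\le(1-\varepsilon)\ln M$ by convexity of $I$.

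One average is at least $\theta'$ with probability $\exp(-(1+o(1))\,nI(\theta'))$. This is Cramér's theorem if $\theta'$ has a positive limit, and the moderate deviation principle if $\theta'\to0$ (Dembo and Zeitouni, 1998, Theorems 2.2.3 and 3.7.1). So the maximum is at least $\theta'$ with probability tending to $1$. Its negative part has expectation at most $n^{-1/2}=o(\theta')$. Letting $\varepsilon\to0$ concludes the proof. ∎
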